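# EXACT CONDITIONS FOR DUALITY IN HOMOGENEOUS PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and problem setting

The duality theory of homogeneous programming (=HP) goes back to Eisenberg [5] and was developed by Schechter [16], Gwinner [8] and others. Nozawa [14] turned HP into a linear program indexed by rays and, applying a theorem of Kretschmer [12], obtained duality under a closedness condition weaker than Gwinner's. In this paper we replace Nozawa's condition by conditions which are both necessary and sufficient.

Let $X$ and $Y$ be convex cones containing the origins of real linear spaces $E_X$ and $E_Y$. Let $f$ be a real sublinear function on $X$, and let $h$ be a real function on $X\times Y$ which is superlinear in $x$ and sublinear in $y$. Write $H$ for the space of real positively homogeneous functions on $Y$, with the topology of pointwise convergence. For $v\in H$ put

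$$V(v)=\{x\in X;\ h(x,\cdot)\ge v \text{ on } Y\},\qquad M(v)=\inf\{f(x);\ x\in V(v)\},$$

$$W=\{y\in Y;\ h(\cdot,y)\le f \text{ on } X\},\qquad M^*(v)=\sup\{v(y);\ y\in W\},$$

where $\inf\emptyset=\infty$. **We assume throughout that $W\neq\emptyset$.** The set $W$ is convex, and $-\infty<M^*(v)\le M(v)$.

For a real superlinear function $g$ on $Y$, the numbers $M(g)$ and $M^*(g)$ are the values of the primal and the dual homogeneous programs. We call $g$ *feasible* if $V(g)\ne\emptyset$. We say that *strong duality holds at* $g$ if $M(g)=M^*(g)$ and the infimum $M(g)$ is attained. This means that $(g,M^*(g))$ belongs to the convex cone

$$G=\{(v,q)\in H\times R;\ v\le h(x,\cdot)\text{ on } Y\text{ and } f(x)\le q\text{ for some } x\in X\}.$$

By [14; Lemma 3.3], $G$ is Nozawa's key set, once functions on rays are identified with elements of $H$. His main result [14; Theorem 3.3] reads as follows.

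**Theorem 1.1.** *If $G$ is closed, then strong duality holds at every feasible superlinear $g$.*

We improve this theorem in two ways.

First, for arbitrary cones and without any topology, Theorem 3.1 determines all the data $X,Y,h,f$ for which the conclusion of Theorem 1.1 is true. Apart from a trivial case in which all finite primal values are zero, the answer consists of two conditions: $W$ lies in no proper face of $Y$, and a segment condition holds for linear functionals. The theorem also treats the equality $M=M^*$ without attainment, and the functions $g$ which extend superlinearly to a prescribed larger cone. It thereby covers finite linear programming, for which $G$ need not be closed.

Secondly, we replace closedness by closedness along half-lines. Suppose that $Y$ has finite or countable dimension and that $M^*(g)<\infty$. Then strong duality holds at the single function $g$ if and only if $G$ is closed along half-lines ending over $g$ (Theorem 4.1). Here $X$ is arbitrary and no semicontinuity is assumed. In finite dimension one direction serves for all $g$. The criterion fails on every cone of uncountable dimension (Theorem 4.3). For a closed cone in a separable Fréchet space and data continuous in $y$, closedness of the whole of $G$ along half-lines is still sufficient (Theorem 4.2).

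Let us indicate the closest later work. Closed cone conditions are known to characterize stable duality in convex programming; see Boţ and Wanka [3] and Jeyakumar and Lee [9]. For conic linear programs, duality at one right-hand side is governed by the agreement of the key set with its weak closure over that right-hand side [11]. Khanh, Khoa and Mo [10] characterize duality for all right-hand sides by the equality of the key set with the epigraph of the dual value function. Our segment condition is strictly weaker than the corresponding equality (Example 2). The necessity of an interior point condition, when all convex functions with given domains are admitted, was studied in Banach spaces by Ernst and Théra [6].

It is shown in [10; Proposition 3.3] that the algebraic closure of the key set is contained in the epigraph of the dual value function. Theorem 4.1 proves the reverse inclusion for $G$ over superlinear functions, in countable dimension. For countably many linear constraints, Basu, Martin and Ryan [1] proved the related fact that the algebraic dual and the finite support dual have the same value. In HP the constraints are indexed by rays, and there are uncountably many of them as soon as $\dim Y\ge2$.

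The next section collects the separation lemmas which we need.

## 2. Linear functionals related to HP

Let $E^\#$ be the algebraic dual of $E_Y$. We use the same letter for $\ell\in E^\#$ and for its restriction to $Y$, and put

$$D=\{\ell\in E^\#;\ V(\ell)\ne\emptyset\},$$

$$K=\{(\ell,q)\in E^\#\times R;\ (\ell,q)\in G\},\qquad K^*=\{(\ell,q)\in E^\#\times R;\ M^*(\ell)\le q\}.$$

Then $K$ is a convex cone, $K\subset K^*$, $0\in D$ and $M(0)=0$.

Fix a convex cone $Z$ with $Y\subset Z\subset E_Y$. The setting of Theorem 1.1 is $Z=Y$. With $R^+W=\{su;\ s\ge0,\ u\in W\}$, put

$$F=Z\cap(R^+W-Z).$$

This is a convex cone containing $W$. It is a face of $Z$: if $z,z'\in Z$ and $z+z'\in F$, then $z,z'\in F$. It is clearly the smallest face of $Z$ which contains $W$.

The lemmas of this section are variants of classical results: the Hahn–Banach and Mazur–Orlicz theorems [13], the theorem of Fan, Glicksberg and Hoffman [7], and the separation argument of [12]. We give the proofs because our cones may have no interior points.

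**Lemma 2.1.** *Let $\Gamma\subset E_Y\times R$ be a convex cone containing the origin, whose projection to $E_Y$ is a linear subspace. Suppose that $(0,r)\in\Gamma$ implies $r\ge0$. Then there is $\ell\in E^\#$ such that $\ell(z)\le r$ for all $(z,r)\in\Gamma$.*

Proof. On the projection put $p(z)=\inf\{r;\ (z,r)\in\Gamma\}$. If $(-z,r')\in\Gamma$, then $p(z)\ge-r'$. Hence $p$ is real valued and sublinear. Take a linear minorant of $p$ and extend it linearly to $E_Y$. ∎

**Lemma 2.2.** *Let $g$ be superlinear on $Y$ and $x\in V(g)$. Then $g\le\ell\le h(x,\cdot)$ on $Y$ for some $\ell\in E^\#$. If $g=\min(\ell_0,\ell_1)$ with $\ell_0,\ell_1\in E^\#$, then $\ell$ can be taken in the segment $[\ell_0,\ell_1]$.*

Proof. For the first assertion, apply Lemma 2.1 to

$$\Gamma=\{(y-y',r);\ y,y'\in Y,\ r\ge h(x,y)-g(y')\}.$$

For the second, consider the set of $(a_0,a_1)\in R^2$ for which some $y\in Y$ satisfies $a_i>h(x,y)-\ell_i(y)$ for $i=0,1$. It is convex, is stable under increasing the coordinates, and does not contain the origin. So there are $\lambda_0,\lambda_1\ge0$ with sum $1$ such that $\lambda_0a_0+\lambda_1a_1\ge0$ on this set. Then $\ell=\lambda_0\ell_0+\lambda_1\ell_1$ has the required property. ∎

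**Lemma 2.3.** *Let $g$ be a real superlinear function on $Z$ with $q=M^*(g)<\infty$. Then there is $\ell\in E^\#$ such that $g\le\ell$ on $F$ and $M^*(\ell)\le q$.*

Proof. Since $W$ is convex,

$$\Gamma=\{(su-z,r);\ s\ge0,\ u\in W,\ z\in F,\ r\ge sq-g(z)\}$$

is a convex cone. Its projection $R^+W-F$ contains $-F$. It also contains $F$, because any $z\in F$ has the form $su-z'$ with $z'\in Z$, and $z'\in F$ by the face property. So the projection is the subspace $F-F$. If $su=z$, then $g(z)=sg(u)\le sq$. Lemma 2.1 now gives $\ell$ with $\ell(u)\le q$ on $W$ and $\ell(-z)\le-g(z)$ on $F$. ∎

**Lemma 2.4.** *Let $g$ be superlinear on $Y$ and $M^*(g)\le q<\infty$.*

(a) *If $y\in Y$, $s\ge0$ and $h(\cdot,y)\le sf$ on $X$, then $g(y)\le sq$.*

(b) *For $y_1,\dots,y_n\in Y$ and $\varepsilon>0$, there is $x\in X$ such that $f(x)\le q+\varepsilon$ and $h(x,y_j)\ge g(y_j)-\varepsilon$ for all $j$. Consequently $(g,q)$ lies in the closure of $G$.*

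Proof. (a) Take $u\in W$. For $\delta>0$ we have $(y+\delta u)/(s+\delta)\in W$, so that $g(y)+\delta g(u)\le(s+\delta)q$. Let $\delta\to0$.

(b) If there is no such $x$, then $(g(y_1),\dots,g(y_n),q)$ is outside the closure of the convex cone

$$\{(a,r)\in R^n\times R;\ a_j\le h(x,y_j)\text{ for all } j\text{ and } f(x)\le r,\text{ for some } x\in X\}.$$

Separation gives $\lambda_j\ge0$ and $s\ge0$ with $\sum\lambda_jh(\cdot,y_j)\le sf$ and $\sum\lambda_jg(y_j)>sq$. Then $y=\sum\lambda_jy_j$ contradicts (a). The last assertion follows by considering the points $(\min(g,h(x,\cdot)),q+\varepsilon)$ of $G$. ∎

## 3. Relation between linear and superlinear right-hand sides

Denote by $\Phi(Z)$ the set of restrictions to $Y$ of real superlinear functions on $Z$. Thus $\Phi(Y)$ consists of all the functions $g$ admitted in HP.

DEFINITION 3.1. We consider the following conditions.

(F) $Y\subset F$.

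(T) $M(\ell)=0$ for all $\ell\in D$.

(L) If $\ell_0\in D$, $\ell\in E^\#$ and $M^*(\ell)\le q<\infty$, then $[\ell_0,\ell]\times\{q\}$ meets $K$.

(L′) If $\ell_0\in D$, $\ell\in E^\#$ and $M^*(\ell)<q<\infty$, then $[\ell_0,\ell]\times\{q\}$ meets $K$.

Only (F) depends on $Z$. It is automatic if $Z$ is a linear space, and for $Z=Y$ it says that no proper face of $Y$ contains $W$. The equality $K=K^*$ implies (L).

The next lemma shows that, if (F) fails, one can lower the dual objective without changing the primal problem.

**Lemma 3.1.** *Suppose that* (F) *fails, and let $\ell_0,m\in E^\#$. Then there is $g\in\Phi(Z)$ such that $V(g)=V(\ell_0)$ and $M^*(g)\le M^*(m)$.*

Proof. Put $g=\min(\ell_0,m)$ on $F$ and $g=\ell_0$ on $Z\setminus F$. This function is positively homogeneous. Let $z,z'\in Z$. If $z+z'\in F$, then both points lie in $F$, where $g$ is superadditive. Otherwise

$$g(z+z')=\ell_0(z)+\ell_0(z')\ge g(z)+g(z').$$

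So $g$ is superlinear on $Z$. Since $W\subset F$, we have $M^*(g)\le M^*(m)$.

Clearly $V(\ell_0)\subset V(g)$. Let $x\in V(g)$ and fix $y_1\in Y\setminus F$. For $y\in Y$ and $t>0$ we have $y+ty_1\notin F$, and hence

$$\ell_0(y)+t\ell_0(y_1)\le h(x,y+ty_1)\le h(x,y)+th(x,y_1).$$

Letting $t\to0$, we get $x\in V(\ell_0)$. ∎

**Theorem 3.1.** (a) *Strong duality holds at every feasible $g\in\Phi(Z)$ if and only if* (L) *and at least one of* (F), (T) *hold.*

(b) *The equality $M(g)=M^*(g)$ holds for every feasible $g\in\Phi(Z)$ if and only if* (L′) *and at least one of* (F), (T) *hold.*

Proof. We prove the two parts together. Call a real number $q$ *admissible* for $g$ if $q\ge M^*(g)$ in case (a), and if $q>M^*(g)$ in case (b). In both cases the property to be characterized is

$$(g,q)\in G\quad\text{whenever } g\in\Phi(Z)\text{ is feasible and } q\text{ is admissible for } g.\tag{3.1}$$

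By the segment condition we mean (L) in case (a) and (L′) in case (b).

*Sufficiency.* Let $g$ and $q$ be as in (3.1), and extend $g$ superlinearly to $Z$. By Lemma 2.2 there is $\ell_0\in D$ with $g\le\ell_0$ on $Y$. By Lemma 2.3 there is $\ell$ with $g\le\ell$ on $F$ and $M^*(\ell)\le M^*(g)$. Every number admissible for $g$ is admissible for $\ell$.

Suppose that (F) holds. The segment condition gives $\ell'\in[\ell_0,\ell]$ with $(\ell',q)\in K$. Both ends of the segment majorize $g$ on $Y$. Hence $\ell'$ does too, and $(g,q)\in G$.

Suppose that (T) holds. Let $q'$ be any number admissible for $g$. The segment condition for $[0,\ell]$ gives $\ell'$ with $(\ell',q')\in K$, so $q'\ge M(\ell')=0$. It follows that

$$M^*(g)\ge0=M(\ell_0)\ge M^*(\ell_0).$$

Thus $q$ is admissible for $\ell_0$. The segment condition for $[\ell_0,\ell_0]$ gives $(\ell_0,q)\in K$, and again $(g,q)\in G$.

*Necessity.* Assume (3.1). Let $\ell_0\in D$ and let $q$ be admissible for $\ell\in E^\#$. The function $g=\min(\ell_0,\ell)$ belongs to $\Phi(Z)$ and is feasible, and $q$ is admissible for it. So some $x\in V(g)$ has $f(x)\le q$. By Lemma 2.2, $h(x,\cdot)$ majorizes a point of $[\ell_0,\ell]$. This proves the segment condition.

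Now suppose that (F) fails. Given $\ell_0\in D$ and $m\in E^\#$, the function $g$ of Lemma 3.1 is feasible, so that

$$M(\ell_0)=M(g)=M^*(g)\le M^*(m).$$

The choice $m=0$ shows that $M\le0$ on $D$. The choice $\ell_0=0$ shows that $M^*\ge0$ on $E^\#$. Since $M^*\le M$, we obtain (T). ∎

Condition (L) can be verified by a closedness condition of the familiar kind (cf. [3], [9]), which involves linear functionals only.

**Corollary.** *Suppose that, for some locally convex topology on $E_Y$, the cone $Y$ is closed and each $h(x,\cdot)$ is lower semicontinuous. If $K$ is closed in $E^\#\times R$ for pointwise convergence and* (F) *holds, then strong duality holds at every feasible $g\in\Phi(Z)$.*

Proof. It suffices to show that $K=K^*$. If $(\ell,q)\notin K$, there is $(y,s)\in E_Y\times R$ with $\ell(y)>sq$ and $m(y)\le sr$ for all $(m,r)\in K$. Since $(0,1)\in K$, we have $s\ge0$. Each $h(x,\cdot)$, extended by $\infty$ outside $Y$, is the supremum of its linear minorants. Hence $y\in Y$ and $h(\cdot,y)\le sf$. By Lemma 2.4 (a), $(\ell,q)\notin K^*$. ∎

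## 4. Relation between the dual value and half-lines in G

By $\dim Y$ we mean the algebraic dimension of $Y-Y$.

DEFINITION 4.1. We say that $G$ is *radially closed at* $v\in H$ if, for all $q\in R$ and all $w\in H$ with $w\ge0$,

$$(v-tw,q+t)\in G\ \text{ for all } t>0\quad\text{implies}\quad(v,q)\in G.$$

We say that $G$ is *radially closed* if this holds at every $v\in H$.

The set $G$ is radially closed if it is sequentially closed, or merely if its intersection with each straight line is closed. Since $w\ge0$, it is enough to verify the premise above for $t=1/k$, $k=1,2,\dots$.

Lemma 2.4 provides a net of approximate solutions. The main step is to extract from it a sequence which works on all rays. This rests on the following property of arbitrary convex sets. A phenomenon of the same kind for linear functions is the first countability of astral space, proved by Dudík, Schapire and Telgarsky [4].

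**Lemma 4.1.** *Let $(B_i)_{i\in I}$ be convex subsets of a real linear space $E$ of finite or countable dimension, and let $\mathcal U$ be an ultrafilter on $I$. Call $S\subset E$ avoided if $\{i;\ B_i\cap S=\emptyset\}\in\mathcal U$. If every point of $E$ is avoided, then $E$ is the union of an increasing sequence of avoided sets.*

Proof. Finite unions of avoided sets are avoided, and $E$ is a countable union of finite-dimensional subspaces. So it suffices to cover each finite-dimensional affine subspace $A$ by countably many avoided sets. We use induction on $d=\dim A$. The case $d=0$ is the hypothesis.

Let $d\ge1$, and let $Q$ be the set of points of $A$ which have no avoided neighborhood relative to $A$. Suppose that $Q$ contains affinely independent points $a_0,\dots,a_d$, with barycenter $b$. There are neighborhoods $N_j$ of $a_j$ in $A$ such that $b$ lies in the convex hull of $a_0',\dots,a_d'$ whenever $a_j'\in N_j$ for all $j$. No $N_j$ is avoided and $\mathcal U$ is an ultrafilter, so the set of $i$ for which $B_i$ meets every $N_j$ belongs to $\mathcal U$. For these $i$ we have $b\in B_i$. This is impossible, since $b$ is avoided.

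Hence $Q$ lies in a hyperplane $A'$ of $A$. By the Lindelöf property, $A\setminus A'$ is covered by countably many avoided sets. So is $A'$, by the induction hypothesis. ∎

**Lemma 4.2.** *Let $\dim Y$ be finite or countable, and let $g$ be superlinear on $Y$ with $q=M^*(g)<\infty$. Then there is $w\in H$, $w\ge0$, such that*

$$(g-tw,\ q+t)\in G\quad\text{for all } t>0.\tag{4.1}$$

Proof. Fix any norm $|\cdot|$ on $E=Y-Y$. Let $I$ be the set of pairs $i=(S,n)$, where $S\subset Y$ is finite and $n$ is a positive integer, directed in the natural way. By Lemma 2.4 (b) there is $x_i\in X$ such that $f(x_i)\le q+1/n$ and the set

$$B_i=\{y\in Y;\ h(x_i,y)-g(y)+|y|/n<0\}$$

does not meet $S$. The function defining $B_i$ is sublinear, so $B_i$ is convex.

Let $\mathcal U$ be an ultrafilter containing all tails of $I$. Then every point of $E$ is avoided. By Lemma 4.1, $E$ is the union of avoided sets $S_1\subset S_2\subset\cdots$. For each $k$ we can choose $i=(S,n)$ with $n\ge k$ and $B_i\cap S_k=\emptyset$, since both requirements define members of $\mathcal U$. Write $\xi_k$ for the corresponding $x_i$. Then

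$$f(\xi_k)\le q+1/k,\qquad g(y)-h(\xi_k,y)\le|y|/k\quad\text{for } y\in Y\cap S_k.$$

Define

$$w(y)=\sup_k\,k\max\{g(y)-h(\xi_k,y),\,0\}.$$

For each $y\in Y$, all but finitely many terms are at most $|y|$, so $w(y)$ is finite. Each term is positively homogeneous, so $w\in H$. Finally $g-w/k\le h(\xi_k,\cdot)$ on all of $Y$, which gives (4.1). ∎

In finite dimension the direction can be constructed from $h$ and $f$ alone. The induction below follows the idea of facial reduction of Borwein and Wolkowicz [2].

**Lemma 4.3.** *If $\dim Y<\infty$, then there is $w\in H$, $w\ge0$, which satisfies* (4.1) *simultaneously for all superlinear $g$ on $Y$ with $q=M^*(g)<\infty$.*

Proof. We use induction on $\dim Y$. We may assume that $E_Y=Y-Y$, with a norm $|\cdot|$. Then $Y$ has interior points. Put

$$P=\{(y,s)\in E_Y\times R;\ \ell(y)\le sr\text{ for all }(\ell,r)\in K\}.$$

This convex cone contains $W\times\{1\}$. Its points satisfy $s\ge0$ and $y\in\overline Y$, because $K$ contains $(0,1)$ and all $(\ell,0)$ with $\ell\le0$ on $Y$. By the bipolar theorem, $(\ell,r)\in\overline K$ if and only if $\ell(y)\le sr$ for all $(y,s)\in P$. Moreover

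$$(\ell,r)\in\overline K\quad\text{implies}\quad(\ell-t|\cdot|,\ r+t)\in G\ \text{ for all } t>0.\tag{4.2}$$

*Case 1: some $(y_0,s_0)\in P$ has $y_0\in\operatorname{int}Y$.* This includes the case $\dim Y=0$. Let $(y,s)\in P$ and $\delta>0$. The point $y+\delta y_0$ is interior to $Y$, so each $h(x,\cdot)$ has a linear minorant which is exact there. Therefore

$$h(\cdot,y+\delta y_0)\le(s+\delta s_0)f.\tag{4.3}$$

Taking $(y,s)\in W\times\{1\}$, we see that $W$ meets $\operatorname{int}Y$. Hence $F=Y$ for $Z=Y$.

Given $g$, Lemma 2.3 yields $\ell\ge g$ on $Y$ with $M^*(\ell)\le q$. By (4.3) and Lemma 2.4 (a), $\ell(y+\delta y_0)\le(s+\delta s_0)q$ for all $(y,s)\in P$. Letting $\delta\to0$, we get $(\ell,q)\in\overline K$. By (4.2), $w=|\cdot|$ has the required property.

*Case 2: the projection of $P$ to $E_Y$ misses $\operatorname{int}Y$.* There is a linear $m\ne0$ which is nonnegative on $Y$ and nonpositive on this projection. Thus $(Nm,0)\in\overline K$ for all $N\ge0$, and $m=0$ on $W$.

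The cone $Y_1=\{y\in Y;\ m(y)=0\}$ has smaller dimension than $Y$, and replacing $Y$ by $Y_1$ does not change $W$. Let $w_1$ be the function on $Y_1$ given by the induction hypothesis, and put

$$w(y)=|y|+w_1(y)\quad(y\in Y_1),\qquad w(y)=|y|+\frac{|y|^2}{m(y)}\quad(y\in Y\setminus Y_1).$$

Let $g$ and $t>0$ be given. There is $x_1\in X$ with $f(x_1)\le q+t/2$ and $h(x_1,\cdot)\ge g-tw_1$ on $Y_1$. The sublinear function $h(x_1,\cdot)-g$ has a linear minorant on $Y$, so it is at least $-c|\cdot|$ for some $c\ge0$. Put $N=c^2/(4t)$. By (4.2) there is $x_2\in X$ with $f(x_2)\le t/2$ and $h(x_2,\cdot)\ge Nm-t|\cdot|$ on $Y$.

Let $x=x_1+x_2$. Then $f(x)\le q+t$ and $h(x,\cdot)\ge g-tw$ on $Y_1$. For $y\in Y\setminus Y_1$, the inequality of the arithmetic and geometric means gives $Nm(y)+t|y|^2/m(y)\ge c|y|$. Hence

$$h(x,y)\ge g(y)-c|y|+Nm(y)-t|y|\ge g(y)-tw(y).$$

This proves (4.1). ∎

**Theorem 4.1.** *Let $\dim Y$ be finite or countable, and let $g$ be superlinear on $Y$ with $M^*(g)<\infty$. Then strong duality holds at $g$ if and only if $G$ is radially closed at $g$. Whether or not it holds, there is $w\in H$, $w\ge0$, such that*

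$$M^*(g)=\lim_{t\downarrow0}M(g-tw).$$

*If $\dim Y<\infty$, then $w$ can be chosen independently of $g$, and radial closedness at $g$ need be tested only for this $w$.*

Proof. Take $w$ from Lemma 4.2, or from Lemma 4.3 if $\dim Y<\infty$. If the implication of Definition 4.1 holds at $g$ for this $w$, then $(g,M^*(g))\in G$ by (4.1).

Conversely, suppose that strong duality holds at $g$ and that $(g-tw',q+t)\in G$ for all $t>0$. For $u\in W$ we have $g(u)-tw'(u)\le q+t$. Letting $t\to0$ gives $M^*(g)\le q$, so $(g,q)\in G$.

The limit formula follows from the inequalities $g(u)-tw(u)\le M(g-tw)\le M^*(g)+t$, valid for all $u\in W$. ∎

For continuous data we can go beyond countable dimension, provided that radial closedness is assumed at all points of $H$.

**Theorem 4.2.** *Let $Y$ be closed in a separable Fréchet space $E_Y$. Suppose that the superlinear function $g$ and all $h(x,\cdot)$ are continuous on $Y$, and that $M^*(g)<\infty$. If $G$ is radially closed, then strong duality holds at $g$.*

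Proof. Let $E'$ be the topological dual of $E_Y$, and consider the convex set

$$K_g=\{(m,r)\in E'\times R;\ (g+m,r)\in G\}.$$

For $x\in X$, the function $h(x,\cdot)-g$, extended by $\infty$ outside $Y$, is sublinear and lower semicontinuous. So it is the supremum of its minorants $m\in E'$, and each of these satisfies $(m,f(x))\in K_g$. In particular $K_g\ne\emptyset$.

We claim that $K_g$ is sequentially weak\* closed. Let $(m_n,r_n)\in K_g$ converge weak\* to $(m,r)$, and let $\{y_j\}$ be a dense sequence in $Y$. Passing to a subsequence, we may assume that $r_n\le r+1/n$ and $|m_n(y_j)-m(y_j)|\le1/n$ for $j\le n$. Put $Y_0=\bigcup_jR^+y_j$ and define

$$v=g+m\ \text{ on } Y_0,\qquad v=g+\inf_nm_n\ \text{ on } Y\setminus Y_0,$$

$$w=\sup_n\,n\max\{v-g-m_n,\,0\}.$$

Then $v\in H$. The function $w$ is finite on $Y_0$ and zero elsewhere, so $w\in H$. Since $v-w/n\le g+m_n$, we have $(v-w/n,r+1/n)\in G$ for all $n$. Radial closedness gives $x\in V(v)$ with $f(x)\le r$. The inequality $h(x,\cdot)\ge g+m$ holds on $Y_0$, and hence on $Y$ by continuity. This proves the claim.

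By the Krein–Šmulian theorem [15; IV.6.4], a convex subset of the dual of a Fréchet space is weak\* closed if its intersection with the polar of each neighborhood of zero is weak\* closed. For a separable space these polars are weak\* compact and metrizable. Thus $K_g$ is weak\* closed.

Put $q=M^*(g)$ and suppose that $(0,q)\notin K_g$. Then there are $y\in E_Y$ and $s,c\in R$ such that

$$m(y)-sr\le c<-sq\quad\text{for all }(m,r)\in K_g.$$

Since $r$ can be increased, $s\ge0$. By the first paragraph, $y\in Y$ and $h(x,y)-g(y)-sf(x)\le c$ for all $x\in X$. Homogeneity in $x$ gives $h(\cdot,y)\le sf$, while $x=0$ gives $g(y)>sq$. This contradicts Lemma 2.4 (a). Hence $(g,q)\in G$. ∎

The restriction on the dimension in Theorem 4.1 cannot be relaxed for any cone.

**Theorem 4.3.** *Let $Y$ be any convex cone of uncountable dimension containing the origin. Then there are a linear space $X$, a bilinear $h$, a sublinear $f$ and a linear $g$ such that $G$ is sequentially closed, but $M(g)=2$ and $M^*(g)=1$.*

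Proof. Choose a basis $\{e_\gamma;\ \gamma\in\Lambda\}\subset Y$ of $Y-Y$, and let $y_\gamma$ be the coordinates of $y$. Let $X$ be the space of bounded real functions on $\Lambda$, with the supremum norm. Put

$$\rho(x)=\min_N\ \sup_{\gamma\notin N}|x_\gamma|,$$

where $N$ runs over the countable subsets of $\Lambda$. The minimum is attained, because a countable union of countable sets is countable, and $\rho$ is a seminorm. Define

$$f(x)=\|x\|+\rho(x),\qquad h(x,y)=\sum x_\gamma y_\gamma,\qquad g(y)=\sum y_\gamma.$$

Every $x\in V(g)$ satisfies $x_\gamma\ge1$ for all $\gamma$, and the constant $1$ belongs to $V(g)$. So $M(g)=2$. Since $\rho$ vanishes on finitely supported functions, $W=\{y\in Y;\ \sum|y_\gamma|\le1\}$. So $M^*(g)=1$.

Let $(v_n,q_n)\in G$ converge to $(v,q)$, and choose $x_n\in V(v_n)$ with $f(x_n)\le q_n$. The sequence $\{x_n\}$ is bounded. Let $x$ be its coordinatewise limit along a free ultrafilter $\mathcal U$. Then $h(x,\cdot)\ge v$ and $\|x\|\le\lim_{\mathcal U}\|x_n\|$. Removing the union of countable sets which realize the numbers $\rho(x_n)$, we also get $\rho(x)\le\lim_{\mathcal U}\rho(x_n)$. Thus $f(x)\le q$ and $(v,q)\in G$. ∎

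The same formulas and proof apply to $Y=\ell^1(\Lambda)$ with its usual coordinates. Hence separability cannot be omitted from Theorem 4.2.

## 5. Comparison with the closedness of G

We finally examine what the hypothesis of Theorem 1.1 requires. In this section (F) refers to $Z=Y$ unless another cone is named.

**Theorem 5.1.** *If $G$ is closed, then $K=K^*$, and either* (F) *holds or $W=\{0\}$. Conversely, if $K=K^*$,* (F) *holds and each $h(x,\cdot)$ is additive on $Y$, then $G$ is closed.*

Proof. Let $G$ be closed. By Lemma 2.4 (b), $(g,q)\in G$ whenever $g$ is superlinear and $M^*(g)\le q<\infty$. In particular $K=K^*$.

Suppose that (F) fails and that $W$ contains some $u\ne0$. Choose $\ell_0\in E^\#$ with $\ell_0(u)=1$, and apply Lemma 3.1 with $m=0$. The resulting $g$ has $M^*(g)\le0$, so $(g,0)\in G$. This contradicts $M(g)=M(\ell_0)\ge1$.

For the converse, let $(v,q)$ be in the closure of $G$. Suppose that $y_1+\dots+y_n=su$ with $y_j\in Y$, $s\ge0$ and $u\in W$. By additivity, $\sum h(x,y_j)\le sf(x)$ for all $x$. Hence $\sum v'(y_j)\le sq'$ for all $(v',q')\in G$, and so $\sum v(y_j)\le sq$.

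Now consider the convex cone

$$\Gamma=\Big\{\Big(su-\sum_{j=1}^ny_j,\ r\Big);\ n\ge1,\ y_j\in Y,\ s\ge0,\ u\in W,\ r\ge sq-\sum_{j=1}^nv(y_j)\Big\}.$$

Its projection is $Y-Y$ by (F), and we have just shown that $(0,r)\in\Gamma$ implies $r\ge0$. Lemma 2.1 gives $\ell$ with $v\le\ell$ on $Y$ and $\ell\le q$ on $W$. Then $(\ell,q)\in K^*=K$, so $(v,q)\in G$. ∎

If $K=K^*$ and $W=\{0\}$, then (T) holds. We therefore have

**Corollary.** *The closedness of $G$ implies* (L) *and at least one of* (F), (T). *Thus Theorem 3.1 contains Theorem 1.1.*

Gwinner's condition implies the closedness of $G$ [14; §4], so his theorem is contained in Theorem 3.1 as well. In each of the following examples, Theorem 3.1 applies although $G$ is not closed.

EXAMPLE 1. Let $X=Y=[0,\infty)^2$, $h(x,y)=x_1y_1+x_2y_2$ and $f(x)=x_1$. Then $W=[0,1]\times\{0\}$ lies in a proper face of $Y$. By Theorem 5.1, $G$ is not closed, so Theorem 1.1 does not cover these finite linear programs. On the other hand, $K$ is polyhedral and (F) holds for $Z=R^2$. The Corollary of Theorem 3.1 gives strong duality at every feasible $g\in\Phi(R^2)$, and in particular at every linear $g$.

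EXAMPLE 2. Let $X=\{0\}\cup(0,\infty)^2$, $Y=R^2$, $h(x,y)=x_1y_1+x_2y_2$ and $f(x)=-2\sqrt{x_1x_2}$. Then

$$W=\{y;\ y_1<0,\ y_2<0,\ y_1y_2\ge1\}.$$

Identify $E^\#$ with $R^2$. Then $D=X$, the set $K$ is the epigraph of $f$, and $K^*$ is the closure of $K$. So $K\ne K^*$, and neither $K$ nor $G$ is closed.

If $(\ell,q)\in K^*\setminus K$, then $\ell$ lies on a coordinate axis and $q\ge0$. In that case $(\ell_0,q)\in K$ for every $\ell_0\in D$. Hence (L) holds. So does (F), since $Y$ is a linear space. Thus the full conclusion of Theorem 1.1 is true.

EXAMPLE 3. Let $X=R\times[0,\infty)^2$ and $Y=R$. For $x=(\xi,a,b)$ put

$$f(x)=|\xi|+a,\qquad h(x,y)=\xi y+\frac{ab}{a+b}\,|y|,$$

where the fraction is $0$ if $a=b=0$. The cones are closed and the data are continuous. We have $W=[-1,1]$ and $K=K^*=\{(\ell,q);\ |\ell|\le q\}$, and (F) holds. So strong duality holds at every feasible superlinear $g$.

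The points $x=(0,1,b)$ with $b\to\infty$ show that $(|\cdot|,1)$ is in the closure of $G$. But if $h(x,\cdot)\ge|\cdot|$, then adding the inequalities at $y=1$ and $y=-1$ gives $ab/(a+b)\ge1$, and hence $f(x)\ge a>1$. So $G$ is not closed. This also shows that additivity cannot be dropped from Theorem 5.1.
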